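\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\sr}{{}^sr_q}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}[1]{\overline{|#1|}{}}

\title{Error Bounds, Higher-Order Slopes and\\ H\"older Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give exact formulas for the modulus of H\"older metric subregularity of order $q$ in which the mapping is replaced by its local approximations. For a constraint system $g(x)\in C$, with $C$ any closed set and $g$ of smoothness $1/q$, the modulus is expressed through the derivatives of $g$ up to order $\lfloor1/q\rfloor$ at nearby points. Neither convexity nor knowledge of the solution set is needed. We prove that neither the order of the derivatives nor the smoothness can be lowered. The formula takes a dual form for convex mappings and, if $q>1/2$, for convex-composite ones. For arbitrary closed-graph mappings on a Hilbert space, a second-order slope gives a sufficient condition strictly weaker than the first-order slope condition, with a sharp constant.
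\end{abstract}

\section{Introduction}

This article is concerned with recognizing H\"older metric subregularity, and computing its modulus, from infinitesimal data. The approach is through error bounds for real-valued functions.

Let $F:X\rightrightarrows Y$ be a set-valued mapping between metric spaces, $(\bx,\by)\in\gph F$ and $q\in(0,1]$. The mapping is \emph{H\"older metrically subregular of order $q$}, or \emph{$q$-subregular}, at $(\bx,\by)$ if for some $\tau>0$
\begin{equation}\label{sub}
\tau\, d(x,F^{-1}(\by))\le d(\by,F(x))^q\quad\text{for all $x$ near $\bx$}.
\end{equation}
The supremum of such $\tau$ (zero if there are none) is the \emph{modulus} $\sr[F](\bx,\by)$.

Kruger \cite[Theorem 2]{Kru} proved that, for closed-graph mappings between complete spaces, the modulus equals the \emph{uniform strict $q$-slope}. This slope is nonlocal: its value at a point of the graph involves other points of the graph at a positive distance. The local slope and coderivative conditions derived from it in \cite{Kru}, like those of Li and Mordukhovich \cite{LiMor}, are only sufficient. They are shown there to be necessary when $F$ is convex, with a loss of the factor $q$ in the modulus \cite[Proposition 9]{Kru}. They fail already for the $\frac12$-subregular polynomial $t^2-s^4$; see Example~\ref{ex}.

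The same division persists in the later general theory \cite{Kru16,KLYZ,CuoKru}. Its necessary conditions are nonlocal or assume convexity, and some of its sufficient conditions are sharpened by referring to the unknown solution set. For $q=1$, convexity can be relaxed to subsmoothness \cite{ZheNg}. Characterizations through descent steps for the mapping itself, which are again nonlocal, are given in \cite{Kum,KKK}. Second-order sufficient conditions for error bounds appear in \cite{HuaNg,WuYe,HeSun}. Quadratic growth is known to be equivalent to a gradient inequality at minimizers of $C^2$ functions \cite{RebBou}, and for weakly convex functions under a restriction on the constants \cite{LDZ}. We know of no infinitesimal characterization of \eqref{sub} for nonconvex smooth systems and general $q<1$.

Our main result, Theorem~\ref{main}, contains Kruger's equality as a special case and provides such a characterization. If $F=g-C$, where $C$ is closed and $g$ has smoothness $1/q$, then
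\begin{equation}\label{jet}
\sr[F](\bx,0)=\liminf_{x\to\bx,\ g(x)\notin C}\ \sup_{h\ne0}
\frac{\bigl[d(g(x),C)^q-d(T_x(h),C)^q\bigr]_+}{\|h\|},
\end{equation}
where $T_x$ is the Taylor polynomial of $g$ at $x$ of order $\lfloor1/q\rfloor$. The supremum depends on $g$ only through finitely many derivatives at the single point $x$. For one constraint and $q=1/2$ it has a closed form (Corollary~\ref{half}). Theorem~\ref{main} also gives an exact dual formula for convex-composite mappings when $q>1/2$, and a second-order sufficient condition for arbitrary mappings on Hilbert spaces.

Theorem~\ref{opt} shows that \eqref{jet} is optimal in two respects. No criterion which examines derivatives of order less than $\lfloor1/q\rfloor$, one point at a time, characterizes $q$-subregularity, even for $C^\infty$ systems. And if the Taylor remainder is $O(\|h\|^{1/q})$ rather than $o(\|h\|^{1/q})$, no such criterion exists even if it may use the whole germ of $g$ at each point. For rational $q$, the latter remains true for semi-algebraic systems, a class suggested for further study in \cite{Kru}.

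Several of our tools come from earlier work. Approximating a function by a family of Taylor-like models is the viewpoint of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, who compare step sizes with slopes. The iteration in Theorem~\ref{T1} is of Lyusternik--Graves type, as in \cite{Kum,KKK}. The use of smooth variational principles for second-order error bound conditions follows \cite{HuaNg,WuYe,HeSun}, and the lower semicontinuous envelope of the residual is used as in \cite{NgaThe}.

Throughout, $p:=1/q$ and $m:=\lfloor p\rfloor$. We write $B_\delta(x)$ for closed balls and $a_+:=\max\{a,0\}$. We put $\inf\emptyset=\infty$, and $a/0=\infty$, $a/\infty=0$ for $0<a<\infty$. The notation $f(x)\downarrow0$ means that $f(x)\to0$ and $f(x)>0$. Two variational principles are needed; see \cite{Eke} for the first, and \cite{BorPre} or \cite[Theorem 1.4.2]{CLSW} for the second.

\begin{lemma}[Variational principles]\label{vp}
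Let $\Phi:X\to\R\cup\{\infty\}$ be lower semicontinuous, bounded below and finite at a point $x$.
\begin{enumerate}
\item If $X$ is a complete metric space and $\tau>0$, there is a $u$ with $\Phi(u)+\tau d(u,x)\le\Phi(x)$ which minimizes $\Phi+\tau d(\cdot,u)$.
\item If $X$ is a Hilbert space and $\eps>0$, there are $u,z$ such that $\|u-z\|<1$, $\Phi(u)<\inf\Phi+\eps$, and $u$ minimizes $\Phi+\eps\|\cdot-z\|^2$.
\end{enumerate}
\end{lemma}

Section~\ref{S2} treats error bounds for functions. Section~\ref{S3} introduces models and slopes of set-valued mappings and compares the slopes. The criteria, and the proof of their optimality, are in Section~\ref{S4}.

\section{Error bounds and slopes}\label{S2}

Let $X$ be a metric space, $f:X\to[0,\infty]$, $f(\bx)=0$ and $S:=f^{-1}(0)$. The error bound modulus is
\[
\Er f(\bx):=\liminf_{x\to\bx,\ f(x)\downarrow0}\frac{f(x)}{d(x,S)}.
\]
It equals the supremum of all $\tau\ge0$ such that $\tau d(\cdot,S)\le f$ near $\bx$.

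\subsection{Slopes of models}

A family of functions $f_x:X\to[0,\infty]$, indexed by the points $x$ near $\bx$, is a \emph{model} of $f$ if for each $\eps>0$ there is a $\delta>0$ such that
\begin{equation}\label{mod}
f_x(u)\le f(u)+\eps d(u,x),\quad f(u)\le f_x(u)+\eps d(u,x)\qquad(x,u\in B_\delta(\bx)).
\end{equation}
In particular, $f_x(x)=f(x)$. For $0<f(x)<\infty$ and $\theta\in(0,1)$, put
\[
s_\theta(x):=\frac{f(x)}{d(x,\{u\mid f_x(u)<\theta f(x)\})},\qquad
\sigma(x):=\sup_{u\ne x}\frac{[f(x)-f_x(u)]_+}{d(u,x)}.
\]
The first quantity is nondecreasing in $\theta$, and $\sigma(x)\ge(1-\theta)s_\theta(x)$. Let
\[
\bar s:=\lim_{\theta\downarrow0}\ \liminf_{x\to\bx,\ f(x)\downarrow0}s_\theta(x),\qquad
\bar\sigma:=\liminf_{x\to\bx,\ f(x)\downarrow0}\sigma(x).
\]

\begin{theorem}\label{T1}
Let $\{f_x\}$ be a model of $f$.
\begin{enumerate}
\item $\Er f(\bx)\le\bar s\le\bar\sigma$.
\item Suppose $X$ is complete and $\bx$ has a neighbourhood $U$ such that $x_k\to x\in U$ and $f(x_k)\to0$ imply $f(x)=0$. Then $\Er f(\bx)=\bar s$.
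\item If $X$ is complete and $f$ is lower semicontinuous near $\bx$, then $\Er f(\bx)=\bar s=\bar\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\tau<\Er f(\bx)$ and $\theta\in(0,1)$. If $x$ is near $\bx$ and $f(x)>0$ is small, there is a $u\in S$ with $d(u,x)<f(x)/\tau$. By \eqref{mod} with $\eps=\theta\tau$, we have $f_x(u)<\theta f(x)$. Hence $s_\theta(x)\ge\tau$, which gives the first inequality. The second follows from $\sigma\ge(1-\theta)s_\theta$.

(ii) Let $0<\tau<\bar s$ and $\theta\in(0,1/2)$. Choose $\delta>0$ such that $B_\delta(\bx)\subset U$, \eqref{mod} holds with $\eps=\theta\tau$, and $s_\theta(x)>\tau$ whenever $x\in B_\delta(\bx)$ and $0<f(x)<\delta$. For each such $x$ there is an $x^+$ with
\[
d(x^+,x)<f(x)/\tau,\qquad f_x(x^+)<\theta f(x).
\]
If $x^+\in B_\delta(\bx)$, then $f(x^+)<2\theta f(x)$ by \eqref{mod}.

Take any $x_0$ with $0<f(x_0)<\delta$ and $d(x_0,\bx)+L\le\delta$, where $L:=f(x_0)/((1-2\theta)\tau)$. Set $x_{k+1}:=x_k^+$ as long as $f(x_k)>0$. By induction,
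\[
\sum_{j<k}d(x_{j+1},x_j)\le L,\qquad x_k\in B_\delta(\bx),\qquad f(x_k)\le(2\theta)^kf(x_0).
\]
The sequence either stops in $S$ or converges, and then its limit is in $S$. Thus $d(x_0,S)\le L$, and $\Er f(\bx)\ge(1-2\theta)\tau$. Let $\theta\downarrow0$ and $\tau\uparrow\bar s$.

(iii) Let $\Er f(\bx)<\tau<\infty$ and $\eps>0$. Choose $\delta$ such that \eqref{mod} holds and $f$ is lower semicontinuous on $B_\delta(\bx)$. There are $x_k\to\bx$ with $f(x_k)<\tau d(x_k,S)$. Lemma~\ref{vp}(i) on $B_\delta(\bx)$ gives minimizers $u_k$ of $f+\tau d(\cdot,u_k)$ on this ball with $f(u_k)+\tau d(u_k,x_k)\le f(x_k)$. Then $d(u_k,x_k)<d(x_k,S)$, so $u_k\to\bx$ and $f(u_k)\downarrow0$. For $u\in B_\delta(\bx)$,
\[
f(u_k)-f_{u_k}(u)\le(\tau+\eps)d(u,u_k).
\]
For $u\notin B_\delta(\bx)$ and large $k$, the same holds because $d(u,u_k)\ge\delta/2$ and $f(u_k)\to0$. Hence $\bar\sigma\le\tau+\eps$.
\end{proof}

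\subsection{Second-order slopes}

Now let $X$ be a Hilbert space. If $f(x)<\infty$, the \emph{second-order subjet} $J^2f(x)$ consists of the pairs $(b,Q)$, with $b\in X$ and $Q$ a bounded self-adjoint operator, such that
\[
f(x+h)\ge f(x)+\ip bh+\tfrac12\ip{Qh}h+o(\|h\|^2).
\]
We define the \emph{second-order slope} and its \emph{modified strict} version by
\begin{gather*}
|\nabla^2f|(x):=\inf_{(b,Q)\in J^2f(x)}\ \sup_{\|e\|=1}\Bigl(|\ip be|+\sqrt{[-f(x)\ip{Qe}e]_+}\Bigr),\\
\ov{\nabla^2f}^{+}(\bx):=\liminf_{x\to\bx,\ f(x)\downarrow0}\max\Bigl\{|\nabla^2f|(x),\frac{f(x)}{\|x-\bx\|}\Bigr\}.
\end{gather*}
If $f$ is twice differentiable at $x$, the infimum is attained at its gradient and Hessian. Unlike the usual slope, $|\nabla^2f|$ does not vanish at a nondegenerate local maximum or saddle point with $f(x)>0$. The following function replaces the cone in Ekeland's principle.

\begin{lemma}\label{bar}
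There is a $1$-Lipschitz function $W:X\to[0,1]$ with $W(0)=1$, which is positive exactly when $\|h\|<2$. At such points it is twice differentiable, $\nabla^2W(h)$ is negative semidefinite, and
\begin{equation}\label{W}
|\ip{\nabla W(h)}e|+\sqrt{-W(h)\ip{\nabla^2W(h)e}e}\le1\qquad(\|e\|=1).
\end{equation}
If $X=\R$, then \eqref{W} is an equality.
\end{lemma}

\begin{proof}
Define $\psi:[0,2)\to(0,1]$ parametrically by
\[
r=2-(z+2)\exp(-z),\qquad \psi(r)=(1+z)\exp(-z),\qquad z\ge0.
\]
Since $dr/dz=\psi$, we have, with $v:=z/(1+z)$,
\[
\psi'=-v,\qquad \psi\psi''=-(1-v)^2.
\]
Thus $\psi$ is smooth and concave, $\psi(0)=1$, $\psi'(0)=0$, and $\psi(r)\to0$ as $r\uparrow2$. For $z>0$, the inequality $2\exp(z)\ge2+2z+z^2$ gives
\[
\frac{\psi v}{r}=\frac z{2\exp(z)-2-z}\le\frac1{1+z}=1-v.
\]
Put $W(h):=\psi(\|h\|)$ if $\|h\|<2$, and $W(h):=0$ otherwise. Then $\nabla W(0)=0$ and $\nabla^2W(0)=-I$. For $0<r=\|h\|<2$ and $c:=|\ip he|/r$, we have $|\ip{\nabla W(h)}e|=vc$ and
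\begin{align*}
0\le-W(h)\ip{\nabla^2W(h)e}e&=(1-v)^2c^2+\frac{\psi v}r(1-c^2)\\
&\le(1-v)(1-vc^2)=(1-vc)^2-v(1-c)^2.
\end{align*}
This proves \eqref{W}, with equality when $c=1$.
\end{proof}

\begin{theorem}\label{T2}
If $X$ is a Hilbert space and $f$ is lower semicontinuous, then
\[
\Er f(\bx)\ge\tfrac12\,\ov{\nabla^2f}^{+}(\bx).
\]
The constant $\frac12$ cannot be increased.
\end{theorem}

\begin{proof}
Let $2\Er f(\bx)<\gamma<\infty$. Arbitrarily close to $\bx$ there is an $x$ admitting a number $\lambda$ with $f(x)<\lambda<\gamma d(x,S)/2$. Put
\[
w(u):=\lambda W(\gamma(u-x)/\lambda).
\]
This function is $\gamma$-Lipschitz and vanishes on $S$. Where it is positive, it satisfies \eqref{W} with $\gamma$ on the right-hand side. The function $\Phi:=f-w$ is lower semicontinuous and bounded below, and $\Phi(x)<0$.

Let $0<\eps<-\inf\Phi$, and take $u,z$ from Lemma~\ref{vp}(ii). Then $f(u)<w(u)\le\lambda$. Hence $\|u-x\|<2\lambda/\gamma<d(x,S)$. It follows that
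\[
\|u-\bx\|\le2\|x-\bx\|,\qquad 0<f(u)<w(u)-w(\bx)\le\gamma\|u-\bx\|.
\]
The minimality of $u$ yields
\[
\bigl(\nabla w(u)-2\eps(u-z),\ \nabla^2w(u)-2\eps I\bigr)\in J^2f(u).
\]
Since $f(u)<w(u)$ and $\nabla^2w(u)$ is negative semidefinite, $|\nabla^2f|(u)\le\gamma+2\eps+\sqrt{2\eps\lambda}$. Letting $\eps\downarrow0$ and $x\to\bx$, we obtain $\ov{\nabla^2f}^+(\bx)\le\gamma$.

For sharpness, take $X=\R$, $\bx=0$ and
\begin{equation}\label{bumps}
f(t):=\sum_{n\ge1}16^{-n}W\bigl(16^n(t-2^{-n})\bigr).
\end{equation}
The summands have disjoint supports. We have $|\nabla^2f|=1$ wherever $f>0$, and $f(t)/|t|\to0$ as $t\to0$. So $\ov{\nabla^2f}^+(0)=1$. By concavity, $\psi(r)\ge(2-r)/2$, with equality at $r=0$. Hence $\Er f(0)=\frac12$.
\end{proof}

\section{H\"older metric subregularity}\label{S3}

In the rest of the article, $\gph F$ is locally closed near $(\bx,\by)$, that is, its intersection with some closed neighbourhood of this point is closed. We put $\varphi(x):=d(\by,F(x))$ and usually omit $(\bx,\by)$ from the notation.

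If $x$ is near $\bx$, $x_k\to x$ and $\varphi(x_k)\to0$, then $\by\in F(x)$. So $f:=\varphi^q$ satisfies the hypothesis of Theorem~\ref{T1}(ii), its zero set coincides with $F^{-1}(\by)$ near $\bx$, and $\sr[F]=\Er f(\bx)$.

\subsection{Models}

A family $\cF$ of mappings $F_x:X\rightrightarrows Y$, indexed by the points $x$ near $\bx$, is a \emph{$q$-model} of $F$ if for each $\eps>0$ there is a $\delta>0$ with the following property:
\begin{itemize}
\item[(M)] for all $x,u\in B_\delta(\bx)$, every point of either of the sets $F(u)$, $F_x(u)$ lies within distance $(\eps d(u,x))^p$ of some point of the other.
\end{itemize}
In particular, $F_x(x)=F(x)$. Since $(a+b)^q\le a^q+b^q$ for $a,b\ge0$, the functions $f_x:=d(\by,F_x(\cdot))^q$ form a model of $f$. The \emph{trivial} $q$-model is $F_x\equiv F$. If $X$ and $Y$ are normed spaces and every $\gph F_x$ is convex, we call $\cF$ \emph{convex}.

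A map $g:X\to Y$ between normed spaces is \emph{$p$-smooth} at $\bx$ if it is $m$ times Fr\'echet differentiable near $\bx$ and
\[
\|D^mg(u)-D^mg(x)\|=o(\|u-x\|^{p-m})\quad\text{as }x,u\to\bx,\ u\ne x.
\]
This holds if $g\in C^{m+1}$, and, for integer $p$, if $g\in C^p$. Put
\[
T_x(h):=\sum_{j=0}^m\frac1{j!}D^jg(x)h^j.
\]
By Taylor's theorem, $\|g(u)-T_x(u-x)\|=o(\|u-x\|^p)$ as $x,u\to\bx$. Consequently, for any $M:X\rightrightarrows Y$, the mapping $F=g+M$ has the \emph{Taylor $q$-model}
\begin{equation}\label{tay}
F_x(u):=T_x(u-x)+M(u).
\end{equation}
If $p$ is an integer, one still gets a $q$-model after replacing $D^mg(x)$ in $T_x$ by $D^mg(\bx)$. If $q>1/2$ and $\gph M$ is convex, then $m=1$ and the model \eqref{tay} is convex.

\subsection{Primal space slopes}

We first recall the slopes of \cite{Kru}. For $\rho>0$, let $d_\rho((u,v),(x,y)):=\max\{d(u,x),\rho d(v,y)\}$. For $(x,y)\in\gph F$, put
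\begin{align*}
|\nabla F|^\diamond_{q,\rho}(x,y)&:=\sup_{(u,v)\in\gph F\setminus\{(x,y)\}}\frac{[d(y,\by)^q-d(v,\by)^q]_+}{d_\rho((u,v),(x,y))},\\
|\nabla F|_{\rho}(x,y)&:=\limsup_{\substack{(u,v)\to(x,y)\\(u,v)\in\gph F\setminus\{(x,y)\}}}\frac{[d(y,\by)-d(v,\by)]_+}{d_\rho((u,v),(x,y))}.
\end{align*}
Let $\Omega_\rho$ be the set of $(x,y)\in\gph F$ with $x\notin F^{-1}(\by)$, $d(x,\bx)<\rho$ and $d(y,\by)<\rho$. The \emph{uniform strict}, \emph{strict} and \emph{modified strict} $q$-slopes are
\begin{align*}
\ov{\nabla F}^\diamond_q&:=\lim_{\rho\downarrow0}\inf_{(x,y)\in\Omega_\rho}|\nabla F|^\diamond_{q,\rho}(x,y),\\
\ov{\nabla F}_q&:=\lim_{\rho\downarrow0}\inf_{(x,y)\in\Omega_\rho}q\,d(y,\by)^{q-1}|\nabla F|_\rho(x,y),\\
\ov{\nabla F}^+_q&:=\lim_{\rho\downarrow0}\inf_{(x,y)\in\Omega_\rho}\max\Bigl\{q\,d(y,\by)^{q-1}|\nabla F|_\rho(x,y),\frac{d(y,\by)^q}{d(x,\bx)}\Bigr\}.
\end{align*}
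By the chain rule, $q\,d(y,\by)^{q-1}|\nabla F|_\rho(x,y)$ is the local slope, in the metric $d_\rho$, of the function $(u,v)\mapsto d(v,\by)^q$ on $\gph F$. According to \cite[Theorem 2 and Proposition 7(ii)]{Kru},
\begin{equation}\label{kru}
\sr[F]=\ov{\nabla F}^\diamond_q\ge\ov{\nabla F}^+_q\ge\ov{\nabla F}_q\quad\text{if $X$ and $Y$ are complete.}
\end{equation}

For a $q$-model $\cF$, we define
\[
\ov{\nabla\cF}^\diamond_q:=\lim_{\rho\downarrow0}\inf_{(x,y)\in\Omega_\rho}|\nabla F_x|^\diamond_{q,\rho}(x,y),\qquad
\bar s_q[\cF]:=\lim_{\theta\downarrow0}\ \liminf_{x\to\bx,\ \varphi(x)\downarrow0}s_{q,\theta}(x),
\]
where
\[
s_{q,\theta}(x):=\frac{\varphi(x)^q}{d(x,\{u\mid d(\by,F_x(u))<\theta\varphi(x)\})}.
\]
Thus $\bar s_q[\cF]$ is the constant $\bar s$ of the model $\{f_x\}$.

If $X$ is a Hilbert space, let $\bar f$ be the lower semicontinuous envelope of $\varphi^q$, and put $\ov{\nabla^2F}^+_q:=\ov{\nabla^2\bar f}^+(\bx)$.

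\subsection{Dual slopes}

Let $X$ and $Y$ be normed spaces. For $0<\varphi(x)<\infty$ and $(x^*,y^*)\in X^*\times Y^*$, put
\[
\Delta_x(x^*,y^*):=\inf_{(u,v)\in\gph F_x}\bigl(\ip{y^*}{v-\by}-\ip{x^*}{u-x}\bigr).
\]
If $\|y^*\|\le1$, then $\Delta_x(x^*,y^*)\le\varphi(x)$. Define
\begin{gather*}
\kappa_{q,\theta}(x):=\inf\Bigl\{\frac{\varphi(x)^q\|x^*\|}{\Delta_x(x^*,y^*)}\Bigm|\|y^*\|\le1,\ \Delta_x(x^*,y^*)\ge\theta\varphi(x)\Bigr\},\\
\bar\kappa_q[\cF]:=\lim_{\theta\downarrow0}\ \liminf_{x\to\bx,\ \varphi(x)\downarrow0}\kappa_{q,\theta}(x).
\end{gather*}
For the Taylor model of $F=g-C$ with $\by=0$ and $q>1/2$, only $x^*=Dg(x)^*y^*$ gives a finite value of $\Delta_x$. This value is $\inf_{c\in C}\ip{y^*}{g(x)-c}$.

\begin{proposition}[Relationships between slopes]\label{rel}
Let $\cF$ be a $q$-model of $F$.
\begin{enumerate}
\item $\ov{\nabla\cF}^\diamond_q=\ov{\nabla F}^\diamond_q$.
\item If $\cF$ is convex, then $\bar\kappa_q[\cF]=\bar s_q[\cF]$.
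\item If $\cF$ is convex, then $q\cdot\sr[F]\le\ov{\nabla F}_q$.
\item If $X$ is a Hilbert space and $Y$ is complete, then $\ov{\nabla F}^+_q\le\ov{\nabla^2F}^+_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $0<\eps<\min\{\gamma,1\}$, and take $\delta\le1/2$ from (M). Let $\rho+\rho^q/\gamma\le\delta$ and $(x,y)\in\Omega_\rho$. Suppose that the nonlocal slope at $(x,y)$ of one of the mappings $F$, $F_x$ exceeds $\gamma$. Then its graph contains a point $(u,v)$ with
\[
d(y,\by)^q-d(v,\by)^q>\gamma d_\rho((u,v),(x,y)).
\]
In particular, $u\in B_\delta(\bx)$. The other graph therefore contains a point $(u,v')$ with $d(v,v')\le(\eps d(u,x))^p\le\eps d(u,x)$. Hence
\[
d(y,\by)^q-d(v',\by)^q>(\gamma-\eps)d_\rho((u,v),(x,y))\ge\frac{\gamma-\eps}{1+\eps}d_\rho((u,v'),(x,y)).
\]
So the nonlocal slope of the other mapping exceeds $(\gamma-\eps)/(1+\eps)$. Letting $\rho\downarrow0$ and then $\eps\downarrow0$ gives both inequalities.

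(ii) It suffices to prove that
\begin{equation}\label{dual}
(1-\theta)s_{q,\theta^2}(x)\le\kappa_{q,\theta}(x)\le s_{q,\theta}(x).
\end{equation}
Let $(x^*,y^*)$ be admissible in the definition of $\kappa_{q,\theta}(x)$, and write $\Delta:=\Delta_x(x^*,y^*)$. If $d(\by,F_x(u))<\theta^2\varphi(x)$, then
\[
\Delta\le\theta^2\varphi(x)+\|x^*\|\|u-x\|\le\theta\Delta+\|x^*\|\|u-x\|.
\]
This gives the first inequality.

For the second, let $r$ be a positive number less than the denominator of $s_{q,\theta}(x)$. If there is none, the inequality is trivial. The convex set $\gph F_x$ does not meet the open convex set $\{(u,v)\mid\|u-x\|<r,\ \|v-\by\|<\theta\varphi(x)\}$. By separation, there is a pair $(x^*,y^*)\ne0$ with
\[
\Delta_x(x^*,y^*)\ge r\|x^*\|+\theta\varphi(x)\|y^*\|.
\]
Since $F_x(x)\ne\emptyset$, we have $y^*\ne0$. Normalizing to $\|y^*\|=1$, we get $\kappa_{q,\theta}(x)\le\varphi(x)^q/r$. This proves \eqref{dual}.

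(iii) Let $0<\tau<\sr[F]$ and $\theta\in(0,1/2)$. We use (M) with $\eps=\theta\tau$. Let $\rho$ be small, $(x,y)\in\Omega_\rho$ and $\eta:=\|y-\by\|$. There is a $u\in F^{-1}(\by)$ with $\|u-x\|<\eta^q/\tau$. By (M), there is a $v\in F_x(u)$ with $\|v-\by\|\le\theta\eta$. For $t\in(0,1)$, the point $(u_t,v_t):=(1-t)(x,y)+t(u,v)$ belongs to $\gph F_x$. By (M) again, there is a $w_t\in F(u_t)$ with $\|w_t-v_t\|\le t\theta\eta$. Then
\[
\eta-\|w_t-\by\|\ge t(1-2\theta)\eta,\qquad
d_\rho((u_t,w_t),(x,y))\le t\max\{\eta^q/\tau,2\rho\eta\}=t\eta^q/\tau.
\]
Hence $q\eta^{q-1}|\nabla F|_\rho(x,y)\ge q(1-2\theta)\tau$, and the claim follows.

(iv) Let $\ov{\nabla^2F}^+_q<\gamma<\infty$, and let $\rho>0$ be small. There are a point $x$ and a pair $(b,Q)\in J^2\bar f(x)$ with
\[
\|x-\bx\|<\rho,\qquad 0<\bar f(x)<\min\{\rho^q,\gamma\|x-\bx\|\},\qquad\|b\|<\gamma.
\]
Fix $\gamma'\in(\|b\|,\gamma)$. For small $\delta>0$, we have $\bar f(u)+\gamma'\|u-x\|\ge\bar f(x)$ on $B_\delta(x)$, and the set $E:=\gph F\cap(B_\delta(x)\times B_\rho(\by))$ is complete in $d_\rho$. So the function
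\[
\Phi(u,v):=d(v,\by)^q+\gamma'\|u-x\|
\]
is bounded below on $E$ by $\bar f(x)$. By the definition of $\bar f$, it has a minimizing sequence $(u_k,v_k)$ with $u_k\to x$ and $d(v_k,\by)^q\to\bar f(x)$.

By Lemma~\ref{vp}(i), we may assume in addition that $(u_k,v_k)$ minimizes the function $\Phi+(\gamma-\gamma')d_\rho(\cdot,(u_k,v_k))$ on $E$. For large $k$, this point is interior to $B_\delta(x)\times B_\rho(\by)$ and $\bar f(u_k)>0$. It therefore belongs to $\Omega_\rho$, and both terms of the maximum defining $\ov{\nabla F}^+_q$ are at most $\gamma$ there.
\end{proof}

\section{Criteria of H\"older metric subregularity}\label{S4}

\begin{theorem}\label{main}
Let $X$ be a complete metric space, $Y$ a metric space, $\gph F$ locally closed near $(\bx,\by)$, and $\cF$ any $q$-model of $F$.
\begin{enumerate}
\item $\sr[F]=\bar s_q[\cF]$. If $Y$ is complete, then also $\sr[F]=\ov{\nabla\cF}^\diamond_q$.
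\item Suppose $X$ is a Banach space, $Y$ is a normed space, $\by=0$ and $F=g-C$, where $C\subset Y$ is closed and $g$ is $p$-smooth at $\bx$. Then \eqref{jet} holds. If $p$ is an integer, $D^mg(x)$ may be replaced by $D^mg(\bx)$ in $T_x$.
\item If $X$ is a Banach space, $Y$ is a normed space and $\cF$ is convex, then $\sr[F]=\bar\kappa_q[\cF]$. If, in addition, $Y$ is complete, then
\[
q\cdot\sr[F]\le\ov{\nabla F}_q\le\sr[F].
\]
\item If $X$ is a Hilbert space, then $\sr[F]\ge\frac12\ov{\nabla^2F}^+_q$. The constant is sharp for every $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first equality is Theorem~\ref{T1}(ii) for $f=\varphi^q$. The second follows from Proposition~\ref{rel}(i) and \eqref{kru}.

(ii) The function $f=d(g(\cdot),C)^q$ is continuous near $\bx$, and $f(x)>0$ exactly when $g(x)\notin C$. By \eqref{tay}, the functions $f_x(u)=d(T_x(u-x),C)^q$ form a model of $f$, for either version of $T_x$. The right-hand side of \eqref{jet} is its constant $\bar\sigma$. Apply Theorem~\ref{T1}(iii).

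(iii) Combine (i), Proposition~\ref{rel}(ii) and (iii), and \eqref{kru}.

(iv) Near $\bx$, the zero set of $\bar f$ coincides with $F^{-1}(\by)$. A continuous function is a minorant of $\varphi^q$ on an open set if and only if it is a minorant of $\bar f$ there. Hence $\Er\bar f(\bx)=\sr[F]$, and Theorem~\ref{T2} applies. For sharpness, take $F(t):=f(t)^p$ with $f$ from \eqref{bumps}.
\end{proof}

\begin{remark}
For the trivial model, the second equality in (i) is \cite[Theorem 2(ii)]{Kru}. The first equality does not require $Y$ to be complete. Part (iii) applies to convex $F$ for every $q$, where it gives an exact dual formula in place of the estimate in \cite[Proposition 9]{Kru}. For $q>1/2$ it also applies to the nonconvex mappings $g+M$ with $g$ $p$-smooth and $\gph M$ convex. Parts (ii)--(iv) do not rely on \eqref{kru}, apart from the last inequality in (iii).
\end{remark}

In general, the supremum in \eqref{jet} is a nonconvex problem with polynomial data. For one constraint and $q=1/2$, it can be solved explicitly along each ray.

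\begin{corollary}[Quantitative criterion of order $1/2$]\label{half}
Let $X$ be a Banach space, $g:X\to\R$ of class $C^2$, $g(\bx)=0$, and $C=(-\infty,0]$ or $C=\{0\}$. Then
\begin{equation}\label{closed}
{}^sr_{1/2}[g-C]=\liminf_{x\to\bx,\ g(x)\notin C}\ \sup_{\|e\|=1}
\frac{|Dg(x)e|+\sqrt{\bigl[(Dg(x)e)^2-2g(x)D^2g(\bx)e^2\bigr]_+}}{2\sqrt{|g(x)|}}.
\end{equation}
The same is true with $D^2g(x)$ in place of $D^2g(\bx)$.
\end{corollary}

\begin{proof}
Let $H$ be either of the two second derivatives. Changing the sign of $g$ if necessary when $C=\{0\}$, we may assume that $c:=g(x)>0$. For $\|e\|=1$ and $h=r\sqrt c\,e$, we have
\[
T_x(h)=c(1-2br+ar^2),\qquad b:=-\frac{Dg(x)e}{2\sqrt c},\quad a:=\tfrac12He^2.
\]
For $C=(-\infty,0]$, the quotient in \eqref{jet} is the positive part of
\[
R(r):=\frac{1-\sqrt{[1-2br+ar^2]_+}}r,\qquad r>0.
\]
This is nondecreasing in $b$. As $e$ may be replaced by $-e$, we can assume $b\ge0$.

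If $a\ge b^2$, then $1-2br+ar^2\ge(1-br)^2$. So $R\le b$, while $R(r)\to b$ as $r\downarrow0$.

If $a<b^2$, put $t_\pm:=b\pm\sqrt{b^2-a}$. For $r\le1/t_+$,
\[
1-2br+ar^2=(1-t_+r)(1-t_-r)\ge(1-t_+r)^2.
\]
Hence $R(r)\le t_+$, with equality at $r=1/t_+$. For larger $r$, we have $R(r)\le1/r<t_+$.

In both cases $\sup R=b+\sqrt{[b^2-a]_+}$, which is the fraction in \eqref{closed}. For $C=\{0\}$, the quotient in \eqref{jet} is at most $R_+$, and it equals $R_+$ where $T_x(h)\ge0$. The supremum of $R$ was approached through such points, so the result is the same.
\end{proof}

\begin{corollary}[Qualitative criteria]\label{qual}
\leavevmode
\begin{enumerate}
\item In the setting of Theorem~\ref{main}(ii), $F$ is $q$-subregular if and only if the right-hand side of \eqref{jet} is positive.
\item If $X$ and $Y$ are Banach spaces and $F$ has a convex $q$-model $\cF$, then $q$-subregularity is equivalent to each of the conditions $\bar\kappa_q[\cF]>0$, $\ov{\nabla F}_q>0$ and $\ov{\nabla F}^+_q>0$.
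\item If $X$ is a Hilbert space, the condition $\ov{\nabla^2F}^+_q>0$ is sufficient for $q$-subregularity. For complete $Y$ it follows from $\ov{\nabla F}^+_q>0$, and the converse fails for every $q$. In the setting of Corollary~\ref{half} it is also necessary.
\item In the setting of Corollary~\ref{half} with $C=(-\infty,0]$, the mapping $g-C$ is $\frac12$-subregular if and only if
\[
D^2g(\bx)e^2<0\ \text{ for some }e,\quad\text{or}\quad\liminf_{x\to\bx,\ g(x)>0}\frac{\|Dg(x)\|^2}{g(x)}>0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i), (ii) and the first two claims of (iii) follow from Theorem~\ref{main}, Proposition~\ref{rel}(iv) and \eqref{kru}. For $F=f^p$ with $f$ from \eqref{bumps}, the points $2^{-n}$ show that $\ov{\nabla F}^+_q=0$, whereas $\ov{\nabla^2F}^+_q=1$. In the setting of Corollary~\ref{half}, differentiating $\bar f=\sqrt{|g|}$ twice at a point with $g(x)\notin C$ shows that $|\nabla^2\bar f|(x)$ is the supremum in \eqref{closed}, taken with $D^2g(x)$. This completes (iii).

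For (iv), if $\|e\|=1$ and $D^2g(\bx)e^2<0$, the supremum in \eqref{closed} is at least $\sqrt{-D^2g(\bx)e^2/2}$. If there is no such $e$, it lies between $\|Dg(x)\|/(2\sqrt{g(x)})$ and twice this number.
\end{proof}

We now show that the order $m$ and the smoothness assumption in Theorem~\ref{main}(ii) are best possible. For this we need a general notion of a local criterion. Fix $X=\R^2$, $\bx=0$ and a closed set $C\subset Y$, and consider maps $g$ with $g(0)\in C$.

A \emph{test of order $k$} is a set $\mathfrak B$ of sequences $(x_n,P_n)$, where $x_n\in X$ and $P_n$ is a polynomial map of degree at most $k$, which contains all subsequences of its members. A map $g$ \emph{fails} the test if there are $x_n\to0$ with $g(x_n)\notin C$ which, together with the Taylor polynomials of order $k$ of $g$ at $x_n$, form a member of $\mathfrak B$. A \emph{germ test} is defined in the same way, with the germs of $g$ at $x_n$ in place of Taylor polynomials. A test \emph{characterizes $q$-subregularity} in a class of maps if the members $g$ of the class that fail it are exactly those for which $g-C$ is not $q$-subregular at $(0,0)$.

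For smooth $g$, the conditions $\ov{\nabla F}_q>0$ and $\ov{\nabla F}^+_q>0$, and their coderivative counterparts in \cite{Kru,LiMor}, are tests of order $1$. Formula \eqref{jet} gives a test of order $m$ which characterizes $q$-subregularity among $p$-smooth maps.

\begin{theorem}\label{opt}
Let $q\in(0,1]$.
\begin{enumerate}
\item Let $Y=\R^2$ with the maximum norm and $C=(-\infty,0]^2$. No test of order $m-1$ characterizes $q$-subregularity in the class $C^\infty$.
\item Let $Y=\R$ and $C=(-\infty,0]$. Write $p=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. No germ test characterizes $q$-subregularity in the class of maps that are $C^{k,\alpha}$ near $0$. If $q$ is rational, this remains true for the semi-algebraic members of the class.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(t,s)$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(r)=1$ for $|r|\le1$ and $\chi(r)=0$ for $|r|\ge2$.

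(i) Put $a(s):=\exp(-1/s^2)$, $a(0):=0$, and
\[
g(t,s):=\bigl(a(s)+t^m,\ a(s)-t^m\bigr).
\]
Then $d(g(x),C)=a(s)+|t|^m$ and $g^{-1}(C)=\{0\}$. The points $(0,s)$ show that $g-C$ is not $q$-subregular. So $g$ must fail any characterizing test, along some sequence $0\ne x_n=(t_n,s_n)\to0$.

We construct a $C^\infty$ map $\tilde g$ with $\tilde g(0)=0$ such that $\tilde g-C$ is $\frac1m$-subregular, and $\tilde g$ has the same Taylor polynomials of order $m-1$ as $g$ along a subsequence. Since $q\le1/m$, the mapping $\tilde g-C$ is $q$-subregular. Yet $\tilde g$ fails the test, a contradiction.

\emph{Case 1: for some $N\in\mathbb N$, $|t_n|>|s_n|^N$ for infinitely many $n$.} Put
\[
\tilde a(t,s):=a(s)\bigl(1-\chi(2t/s^N)\bigr)\quad(s\ne0),\qquad\tilde a(t,0):=0.
\]
For $0<|s|\le1$, each partial derivative of $\tilde a$ is bounded by $K|s|^{-L}a(s)$ with some constants $K,L$. So $\tilde a\in C^\infty$. The map $\tilde g:=(\tilde a+t^m,\tilde a-t^m)$ coincides with $g$ on the open set $\{|t|>|s|^N\}$. Moreover, $\tilde g(0,s)=0$ for all $s$, and $d(\tilde g(x),C)\ge|t|^m$. Hence $\tilde g-C$ is $\frac1m$-subregular.

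\emph{Case 2: for every $N\in\mathbb N$, $|t_n|\le|s_n|^N$ for all large $n$.} After passing to a subsequence, $0<|s_{n+1}|<|s_n|/4$. Put
\[
\vartheta(s):=\sum_nt_n\,\chi\bigl(4(s/s_n-1)\bigr).
\]
The summands have disjoint supports. The $j$th derivative of the $n$th summand is $O(|t_n||s_n|^{-j})$, which tends to $0$. Hence $\vartheta\in C^\infty$, $\vartheta(0)=0$ and $\vartheta(s_n)=t_n$. Define
\[
\tilde g(t,s):=g(t,s)-2^m(t-\vartheta(s))^m\,(1,1).
\]
It has the same Taylor polynomial of order $m-1$ as $g$ at every $x_n$.

To check subregularity, fix $(t,s)$ with $\tilde g(t,s)\notin C$. The function $\nu(r):=(a(s)+|r|^m)^{1/m}$ is $1$-Lipschitz. Let $\iota:=-1$ if $m$ is even and $t<\vartheta(s)$, and $\iota:=1$ otherwise. Put $w:=2\iota(t-\vartheta(s))$. Then
\[
d(\tilde g(t,s),C)=\nu(t)^m-w^m>0,
\]
and $w\ge0$ if $m$ is even. Hence $\delta:=\nu(t)-w>0$.

If $w\ge0$, then $\nu(t)^m-w^m\ge\delta^m$. If $w<0$, then $m$ is odd and $\nu(t)^m+|w|^m\ge(\delta/2)^m$. Finally,
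\[
2\iota(t+\iota\delta-\vartheta(s))=w+2\delta=\nu(t)+\delta\ge\nu(t+\iota\delta),
\]
so $\tilde g(t+\iota\delta,s)\in C$. Thus $d(x,\tilde g^{-1}(C))\le\delta\le2\,d(\tilde g(x),C)^{1/m}$, as required.

(ii) Put $\omega(r):=1-\chi(r)+\chi(r)(r^2-1)$. Then $\omega\le0$ on $[-1,1]$, $\omega(r)=1$ for $|r|\ge2$, and $\omega(r)\ge\min\{1,|r|-1\}$ for $|r|\ge1$. For $z=(t,w)\in\R^2$, with Euclidean norm $|z|$, define
\[
H(z):=|z|^p,\qquad H_\pm(z):=|z|^p\,\omega(t/w\mp3)\quad(w\ne0),\qquad H_\pm(t,0):=|t|^p.
\]
These functions are positively homogeneous of degree $p$ and of class $C^{k+1}$ away from the origin. Their derivatives of order $j\le k+1$ are therefore $O(|z|^{p-j})$, and the functions are of class $C^{k,\alpha}$. Indeed, compare the $k$th derivatives at $z$ and $z'$ by the mean value theorem if $|z-z'|\le|z|/2$, and by their sizes otherwise. Hence
\[
g(t,s):=H(t,s^2),\qquad g_\pm(t,s):=H_\pm(t,s^2)
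\]
are $C^{k,\alpha}$ near $0$. Since $g^{-1}(C)=\{0\}$ and $g(0,s)^q=s^2$, the mapping $g-C$ is not $q$-subregular.

The mappings $g_\pm-C$ are $q$-subregular. To see this, let $w=s^2$ and $\delta:=[\,|t\mp3w|-w]_+$. We have $g_\pm\le0$ where $\delta=0$, so $d(x,g_\pm^{-1}(C))\le\delta\le3|z|$. If $\delta>0$ and $w>0$, then
\[
g_\pm(x)\ge|z|^p\min\{1,\delta/w\}\ge|z|^p\frac\delta{3|z|}\ge(\delta/3)^p.
\]
If $w=0$, then $g_\pm(x)=\delta^p$.

Now $g_\pm=g$ outside the closed set $\Sigma_\pm:=\{|t\mp3s^2|\le2s^2\}$, and $\Sigma_+\cap\Sigma_-=\{0\}$. If $g$ fails a germ test along a sequence $x_n$, then a subsequence avoids one of the sets $\Sigma_\pm$. The corresponding $g_\pm$ has the same germs as $g$ along this subsequence, so it fails the test too. Hence no germ test characterizes $q$-subregularity.

For rational $q$, choose $\chi$ piecewise polynomial of class $C^{k+1}$. Then all three functions are semi-algebraic.
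\end{proof}

\begin{remark}
By Theorem~\ref{opt}(i), no first-order test characterizes $q$-subregularity of smooth inequality systems when $q\le1/2$. So the range $q>1/2$ in which Theorem~\ref{main}(iii) covers such systems cannot be enlarged. By Theorem~\ref{opt}(ii), for general closed-graph mappings no condition on individual germs is both necessary and sufficient. In particular, the estimate in Theorem~\ref{main}(iv) has no converse.
\end{remark}

\begin{example}\label{ex}
Let $F(t,s)=g(t,s):=t^2-s^4$ on the Euclidean plane, $C=\{0\}$, $\bx=0$ and $q=1/2$. At the point $x=(0,s)$, $s\ne0$, the function $\sqrt{|g|}$ has slope $2|s|$, and $\sqrt{|g(x)|}/\|x\|=|s|$. Hence $\ov{\nabla F}^+_q=\ov{\nabla F}_q=0$, and the local slope criteria of \cite{Kru} give no information.

In \eqref{closed}, we have $D^2g(0)e^2=2e_1^2$. The direction $e=(1,0)$ gives the value
\[
\frac{|t|+s^2}{\sqrt{|t^2-s^4|}}\ge1
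\]
at every point with $g(t,s)\ne0$. At $(0,s)$, the supremum equals
\[
\sup_{\|e\|=1}\Bigl(2|se_2|+\sqrt{4s^2e_2^2+e_1^2}\Bigr),
\]
which tends to $1$ as $s\to0$. Thus $F$ is $\frac12$-subregular at $(0,0)$ with modulus exactly $1$.
\end{example}

\begin{thebibliography}{99}
\bibitem{BorPre} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517--527 (1987)
\bibitem{CLSW} Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
\bibitem{CuoKru} Cuong, N.D., Kruger, A.Y.: Error bounds revisited. Optimization 71 (2022); arXiv:2012.03941
\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. Math. Program. 185 (2021); arXiv:1610.03446
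\bibitem{Eke} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)
\bibitem{HeSun} He, Y., Sun, J.: Second-order sufficient conditions for error bounds in Banach spaces. SIAM J. Optim. 17 (2006)
\bibitem{HuaNg} Huang, L.R., Ng, K.F.: On first- and second-order conditions for error bounds. SIAM J. Optim. 14 (2004)
\bibitem{KKK} Klatte, D., Kruger, A.Y., Kummer, B.: From convergence principles to stability and optimality conditions. J. Convex Anal. 19, 1043--1072 (2012)
\bibitem{Kru} Kruger, A.Y.: Error bounds and H\"older metric subregularity. Set-Valued Var. Anal. 23 (2015); arXiv:1411.6414
\bibitem{Kru16} Kruger, A.Y.: Nonlinear metric subregularity. J. Optim. Theory Appl. 171 (2016); arXiv:1502.06159
\bibitem{KLYZ} Kruger, A.Y., L\'opez, M.A., Yang, X., Zhu, J.: H\"older error bounds and H\"older calmness with applications to convex semi-infinite optimization. Set-Valued Var. Anal. 27 (2019); arXiv:1806.06442
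\bibitem{Kum} Kummer, B.: Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. J. Math. Anal. Appl. 358 (2009)
\bibitem{LiMor} Li, G., Mordukhovich, B.S.: H\"older metric subregularity with applications to proximal point method. SIAM J. Optim. 22, 1655--1684 (2012)
\bibitem{LDZ} Liao, F.-Y., Ding, L., Zheng, Y.: Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775
\bibitem{NgaThe} Ngai, H.V., Th\'era, M.: Error bounds in metric spaces and application to the perturbation stability of metric regularity. SIAM J. Optim. 19, 1--20 (2008)
\bibitem{RebBou} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
\bibitem{WuYe} Wu, Z., Ye, J.J.: First-order and second-order conditions for error bounds. SIAM J. Optim. 14, 621--645 (2003)
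\bibitem{ZheNg} Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. 19 (2009)
\end{thebibliography}

\end{document}
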